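\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\def\Expect{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\M{\mathcal{M}}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\Tone}{T1}
\DeclareMathOperator{\Ttwo}{T2}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{How Flat Is the Bloch Response Manifold?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The compressed sensing guarantee of Davies, Puy, Vandergheynst and Wiaux for Magnetic Resonance Fingerprinting assumes that the chords of the Bloch response manifold are flat. We ask how flat they are when one inversion recovery sequence must serve both fast and slowly relaxing tissues. For on-resonance tissues with bounded $\Tone/\Ttwo$ we give the answer up to logarithmic factors. With $L$ independent $\mathcal N(0,\sigma^2)$ flip angles the flatness is $L^{-1/6}$ for fixed $\sigma$ and $L^{-1/4}$ for the best $\sigma$, instead of the ideal $L^{-1/2}$. At undersampling factor $p$, and with $\Tone$ ranging up to $\tau$ repetition times, the restricted isometry property needs $p(\sigma^{-4}+\sigma^4\min\{p,\tau\}^2)$ pulses for every Cartesian sampling pattern, and random EPI attains this. For $\tau\ge p$ this is $p^3$ at fixed $\sigma$ and $p^2$ at best. Halving the flip angle variance in stages reduces the length to $p$, uniformly in $\tau$.
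\end{abstract}

\section{Introduction}

Magnetic Resonance Fingerprinting (MRF) \cite{Ma} estimates proton density and relaxation times from a train of $L$ pulses, after each of which a fraction $1/p$ of $k$-space is measured. Davies, Puy, Vandergheynst and Wiaux \cite{DPVW} gave it a compressed sensing theory. Their central quantity is the \emph{flatness} $\lambda$, the largest ratio $\|u\|_\infty/\|u\|_2$ over differences $u$ of two tissue responses. They proved that random echo-planar imaging (EPI) has the restricted isometry property (RIP) once $\lambda^{-2}$ exceeds about $p^2$. If $\lambda\approx L^{-1/2}$ this gives $L\approx p^2$, and they asked whether some excitation and sampling scheme achieves $L\approx p$.

The premise $\lambda\approx L^{-1/2}$ was checked numerically in \cite{DPVW}, for Gaussian flip angles and five tissues. Its constant may depend on the range of relaxation times, and that range is large. In the experiments of \cite{DPVW} the longest $\Tone$ is about $500$ repetition times, which exceeds every $p$ tested and is comparable to $L$. We therefore ask: \emph{how flat is the Bloch response manifold uniformly in the relaxation times?}

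We determine the flatness for Gaussian flip angles, up to logarithms, as a function of $L$, the variance and the range of relaxation times. No single variance makes the whole manifold flat. Weak pulses fail for fast tissues and strong pulses fail for slow ones. The best compromise gives $L\approx p^2$ again, but this square comes from the excitation, and no sampling pattern removes it. A ladder of variances does remove it. This answers the question of \cite{DPVW} on resonance, up to logarithms and with no flatness hypothesis.

Earlier work on the excitation has had other aims. Dong, Hinterm\"uller and Papafitsoros \cite{DHP} study the stability of inverting the Bloch map. Stolk and Sbrizzi \cite{SS} give a perturbative model of the aliasing error of the matched filter. Zhao et al.\ \cite{Zhao} and Assl\"ander et al.\ \cite{Ass} optimize Cram\'er--Rao bounds numerically at representative tissues and arrive at structured pulse trains. Saturation by random pulses, and the expansion of the response in orthogonal kernels, are classical in stochastic NMR \cite{Ernst,Blumich}, and we use both ideas. We know of no earlier bound on the flatness of the Bloch chords that is uniform in the relaxation times.

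Section~\ref{sec:model} fixes the model, \S\ref{sec:results} states and discusses the results, and \S\ref{sec:conc} lists what remains open. The proofs are in the appendices.

\section{The acquisition model}\label{sec:model}

\subsection{The Bloch response on resonance}
We use the setting of the experiments in \cite{DPVW}: an inversion, then a balanced sequence with flip angles $\alpha_1,\dots,\alpha_L$, constant repetition time $\TR$ and no off-resonance. A tissue is described by
\[
a=1-e^{-\TR/\Tone},\qquad b=1-e^{-\TR/\Ttwo}.
\]
The magnetization stays in the $(y,z)$ plane. Writing it as $m=z+iy$, we have
\begin{equation}\label{eq:bloch}
m_l=e^{i\alpha_l}(Em_{l-1}+a),\qquad m_0=-1,
\end{equation}
where $E(z+iy)=(1-a)z+i(1-b)y$. The readout is $y_l$ times a fixed phase and a positive factor, which we absorb into the proton density $\rho\ge0$.

Fix $K\ge2$. For $4\le\tau\le\infty$ the admissible tissues are
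\[
\M_\tau=\{(a,b):\ a>0,\ 1/\tau\le a\le b\le\min(Ka,1/2)\}.
\]
Up to constants this says that $\TR\le\Ttwo\le\Tone\le\tau\TR$ and $\Tone/\Ttwo\le K$. For these tissues $|m_l|\le1$. A \emph{chord} is a vector $u=\rho y-\rho'y'\in\R^L$, where $\rho,\rho'\ge0$ and $y,y'$ are the responses of two tissues in $\M_\tau$. Real multiples of chords are chords. As in \cite{DPVW}, the flatness is
\[
\lambda=\sup\{\|u\|_\infty/\|u\|_2:\ u\ne0\text{ a chord}\},\qquad 1\le\lambda^{-2}\le L.
\]

\subsection{Sampling $k$-space}
Let $F$ be the unitary discrete Fourier transform on $\sqrt N\times\sqrt N$ images, with $p$ dividing $\sqrt N$. A \emph{sampling pattern} is a list of sets $\Omega_1,\dots,\Omega_L$ of $N/p$ frequencies each. It maps an image sequence $X\in\R^{N\times L}$ to $h(X)=((FX_{:,l})|_{\Omega_l})_{l\le L}$. In \emph{random EPI}, $\Omega_l=\{k:k_y\equiv\zeta_l\bmod p\}$, where the $\zeta_l$ are uniform, independent of each other and independent of the flip angles.

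A pattern has the RIP with constant $\delta$ if
\begin{equation}\label{eq:rip}
(1-\delta)\|X\|_F^2\le p\|h(X)\|_2^2\le(1+\delta)\|X\|_F^2
\end{equation}
for every $X$ whose rows are chords. For small $\delta$ this is the hypothesis under which the iterated projection algorithm BLIP of \cite{DPVW} is guaranteed to recover the image sequence \cite{TB}.

Throughout, $L\ge2$ and $\delta,\eta\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend only on $K$ unless a further dependence is indicated. We have not optimized the powers of $\log L$.

\section{Excitation and sequence length}\label{sec:results}

\subsection{Flatness under Gaussian flip angles}
Define
\[
\Phi=\min\Bigl\{1+\sigma^4L,\ \min_{2\le t\le\tau}\Bigl(t+\frac{L}{\sigma^4t^2}\Bigr)\Bigr\}.
\]

\begin{Theorem}[Flatness of the Bloch chords]\label{th:flat}
Let the flip angles be independent $\mathcal N(0,\sigma^2)$ variables, $0<\sigma\le1$.

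{\rm(a)} With probability at least $1-\eta$, $\lambda^{-2}\le C_\eta\Phi$.

{\rm(b)} With probability at least $1-1/L$, $\lambda^{-2}\ge c\,\Phi/\log^6L$.
\end{Theorem}

For fixed $\sigma$ and finite $\tau$, $\Phi$ is eventually proportional to $L$, in agreement with the numerical evidence in \cite{DPVW}. For $\tau=\infty$ and fixed $\sigma$ it is only of order $L^{1/3}$. For $\tau=\infty$ its maximum over $\sigma$ is of order $L^{1/2}$, at $\sigma\asymp L^{-1/8}$.

Each term of $\Phi$ comes from a particular chord. Informally, they are as follows.

\emph{Weak pulses and fast tissues.} Take two fast tissues that differ only in $\Tone$. Their signals differ by about $\sigma$ while they recover from the inversion. After that $\Tone$ is seen only through saturation, and the difference falls to $\sigma^3$. The ratio of total to peak energy is $1+\sigma^4L$.

\emph{Strong pulses and slow tissues.} Take relaxation times of about $t$ pulses, with $\sigma^2t\gg1$. The direction of the magnetization is randomized long before it relaxes. To leading order the stationary response then depends only on $\rho a$ and $a+b$, so it loses one of the three parameters. Two tissues that agree in these two quantities but have different $\rho$ differ by order one for $t$ pulses, and by only $1/(\sigma^2t)$ afterwards. The ratio is $t+L/(\sigma^4t^2)$.

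Part (b) says that, up to logarithms, no chord is worse than these.

\subsection{From flatness to the RIP}
The RIP needs $\lambda^{-2}$ to be of order $p$ only.

\begin{Proposition}\label{pr:samp}
Fix flip angles for which some chord is nonzero.

{\rm(a)} If some sampling pattern has the RIP with $\delta<1$, then $\lambda^{-2}\ge p/4$.

{\rm(b)} If $\lambda^{-2}\ge C(\delta\eta)^{-2}p\log^4L$, then random EPI has the RIP with constant $\delta$ with probability at least $1-\eta$.
\end{Proposition}

Part (b) adapts the argument of Rudelson and Vershynin \cite{RV}, and we claim no novelty for its method; see \cite{BDJR,ACD} for related general results. Together with Theorem~\ref{th:flat} it identifies the sequence length. Put
\[
L_*=p\bigl(\sigma^{-4}+\sigma^4\min\{p,\tau\}^2\bigr).
\]

\begin{Theorem}[Sequence length for Gaussian flip angles]\label{th:length}
Let the flip angles be as in Theorem~\ref{th:flat}. Each of the following holds with probability at least $1-\eta$.

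{\rm(a)} If $p\ge C_\eta$ and $L\le c_\eta L_*$, then no sampling pattern has the RIP with any $\delta<1$, even if it is chosen after seeing the flip angles.

{\rm(b)} If $L\ge C_{\delta,\eta}L_*\log^{30}L$, then random EPI has the RIP with constant $\delta$.
\end{Theorem}

When $\tau\ge p$, a fixed variance therefore needs about $p^3$ pulses. The minimum of $L_*$ is then $2p^2$, attained at $\sigma=p^{-1/4}$.

Theorem~\ref{th:length}(a) is proved by violating the upper inequality in \eqref{eq:rip}. On the cubic branch the lower inequality fails as well, so the difficulty there is one of conditioning and is not special to BLIP.

\begin{Proposition}\label{pr:lower}
Let the flip angles be as in Theorem~\ref{th:flat} and let $\epsilon>0$. Suppose that $p\ge C_{\epsilon,\eta}$ and $L\le c_{\epsilon,\eta}(\sigma^{-4}+\sigma^4\min\{p,\tau\}^3)$. Then, with probability at least $1-\eta$, every sampling pattern admits a nonzero $X$ whose rows are chords and for which $p\|h(X)\|_2^2\le\epsilon\|X\|_F^2$.
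\end{Proposition}

Thus for $\tau\ge p$ the lower inequality alone needs order $p^3$ pulses at fixed $\sigma$, and at least order $p^{3/2}$ for every $\sigma$.

\subsection{A multiscale excitation}
A tissue that relaxes over $t$ pulses is well encoded when $\sigma^2t\approx1$. This suggests giving each time scale its own part of the sequence.

\begin{Definition}
A \emph{ladder} with $J$ stages divides the pulses into $J$ consecutive runs of length $\lfloor L/J\rfloor$ or $\lceil L/J\rceil$. The flip angles are independent centred Gaussians, with variance $2^{1-k}$ in the $k$th run.
\end{Definition}

\begin{Theorem}[Nearly proportional sequence length]\label{th:ladder}
There is a constant $C_0$ such that the following holds with $\tau=\infty$. If $L\ge C_02^J\log^8L$, then a ladder with $J$ stages has $\lambda^{-2}\ge2^J$ with probability at least $1-1/L$. If $L\ge C_{\delta,\eta}\,p\log^{12}L$ and $J$ is the largest such integer, then the ladder with random EPI has the RIP with constant $\delta$ with probability at least $1-\eta$.
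\end{Theorem}

The ladder thus has $\lambda\le CL^{-1/2}\log^4L$, which is the form of flatness postulated in \cite{DPVW}. It uses no further inversions and no waiting periods. Its length is optimal up to logarithms, because Proposition~\ref{pr:samp}(a) forces $L\ge p/4$ for every excitation with a nonzero response.

\begin{Remark}
The negative results remain true for any larger signal model, such as one with off-resonance or complex densities. The positive results are proved only for the model of \S\ref{sec:model}. Both bad chords compare the initial transient with the later response, so they concern the protocol of \cite{DPVW}, in which every readout after the inversion is used.
\end{Remark}

\begin{Remark}
These are worst case statements with unspecified constants. We do not claim that they explain the quadratic scaling that \cite{DPVW} observed on one phantom at one value of $\sigma$.
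\end{Remark}

\section{Conclusions and open questions}\label{sec:conc}

Uniformly in the relaxation times, and up to logarithms, the RIP takes $p^3$ pulses for Gaussian flip angles of fixed variance, $p^2$ for the best variance and $p$ for a ladder of variances. Random EPI is within logarithmic factors of the best sampling pattern in all three cases. The exponent is decided by the excitation.

\subsection{Open questions}

\subsubsection*{Excitation sequences}
Can independent flip angles with a common non-Gaussian law, for example one with occasional inversions, beat the exponent $2$? Does some sequence have $\lambda^{-2}\ge cL$ on $\M_\infty$?

\subsubsection*{Signal models}
Does the ladder remain flat when the off-resonance frequency is unknown? What is the true dependence on $K$?

\subsubsection*{One-sided bounds}
Is the exponent $3/2$ from Proposition~\ref{pr:lower} attained if only the lower inequality in \eqref{eq:rip} is required?

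\appendix

\section{Dynamics of a chord}

We write $\ell=\log L$. The norm $\|\cdot\|$ without a subscript is that of $L^2(\Prob)$.

Label the two tissues of a chord so that $b'\le b$, and put $t=1/b$ except in Appendices~\ref{app:bad} and \ref{app:samp}, where $t$ is a free scale. Let $d_l=\rho m_l-\rho'm'_l$, so that $u_l=\Imag d_l$, and set
\[
A=\rho(a'-a),\quad \beta=\rho(b'-b),\quad B=\rho a-\rho'a',\quad \Delta=|A|+|\beta|+|B|.
\]
With $P=(A+\beta)/2$ and $Q=(A-\beta)/2$, equation \eqref{eq:bloch} gives
\begin{equation}\label{eq:d}
d_{l+1}=e^{i\alpha_{l+1}}(E'd_l+f_l),\qquad f_l=Az_l+i\beta y_l+B=Pm_l+Q\bar m_l+B.
\end{equation}
Here $|f_l|\le|P|+|Q|+|B|\le\Delta$. Moreover
\begin{equation}\label{eq:crude}
A+B=-a'd_0,\qquad |d_l|\le|d_0|+2Kt\Delta.
\end{equation}
For the inequality, write $d=(\rho-\rho')m'+\rho(m-m')$. The last term starts at zero, contracts by $1-a$ at each step and has forcing $Az'+i\beta y'-A$.

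Let $\Theta_j=\alpha_1+\dots+\alpha_j$, $W_j=e^{-i\Theta_j}m_j$ and $D_j=e^{-i\Theta_j}d_j$. Then
\begin{align}
W_{j+1}-W_j&=e^{-i\Theta_j}\bigl((E-I)m_j+a\bigr),\label{eq:W}\\
D_{j+1}-D_j&=e^{-i\Theta_j}(E'-I)d_j+PW_j+Qe^{-2i\Theta_j}\overline W_j+Be^{-i\Theta_j}.\label{eq:D}
\end{align}
In particular $|W_{j+1}-W_j|\le2b$ and $|D_{j+1}-D_j|\le b|d_j|+|f_j|$.

\begin{Lemma}\label{le:persist}
Let $I\subset[1,L]$ be an interval of integers with $|\sum_Ie^{-2i\Theta_j}|\le|I|/2$. If $|D_j-D|\le|D|/4$ on $I$ for some $D\in\C$, then $\sum_Iu_j^2\ge|I||D|^2/16$.
\end{Lemma}

\begin{proof}
Since $2(\Imag w)^2=|w|^2-\Real w^2$, we have $\sum_I(\Imag e^{i\Theta_j}D)^2\ge|I||D|^2/4$. Now use $u_j=\Imag e^{i\Theta_j}D_j$ and the triangle inequality.
\end{proof}

The next lemma uses the martingale approximation that goes back to Gordin \cite{Gordin}.

\begin{Lemma}\label{le:osc}
Let the flip angles be independent $\mathcal N(0,\sigma^2)$ with $\sigma\le1$. For $k=1,2$ put $S_k=\sum_{j=0}^{n-1}e^{-ik\Theta_j}$.

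{\rm(i)} If each $G_j$ is a function of $\alpha_1,\dots,\alpha_j$, then
\[
\Bigl\|\sum_{j<n}e^{-ik\Theta_j}G_j\Bigr\|\le\frac C\sigma\Bigl(\sum_{j<n}\|G_j\|^2\Bigr)^{1/2}+\frac C{\sigma^2}\Bigl(\|G_0\|+\sum_{j<n-1}\|G_{j+1}-G_j\|\Bigr).
\]

{\rm(ii)} $\|S_k\|\le C\sqrt n/\sigma$, and $\Prob\bigl(|S_k|>C\sigma^{-2}+C\sqrt{nx}/\sigma\bigr)\le4e^{-x}$ for $x>0$.

{\rm(iii)} If $n\sigma^2\ge C$, then for all $v_0,v_1,v_2\in\C$,
\[
\|v_0+v_1S_1+v_2S_2\|\ge c\bigl(|v_0|+(|v_1|+|v_2|)\sqrt n/\sigma\bigr).
\]
\end{Lemma}

\begin{proof}
Put $\chi_j=e^{-ik\Theta_j}$ and $\kappa_k=e^{-k^2\sigma^2/2}$, so that $1-\kappa_k\asymp\sigma^2$. The variables $\xi_{j+1}=\chi_{j+1}-\kappa_k\chi_j$ are martingale differences with $|\xi_{j+1}|\le2|\alpha_{j+1}|+2\sigma^2$, and
\[
(1-\kappa_k)\chi_j=\chi_j-\chi_{j+1}+\xi_{j+1}.
\]
Summation by parts and orthogonality give (i). The subgaussian form of Azuma's inequality gives the tail bound in (ii).

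Next, $\|S_k\|^2=\sum_{j,j'<n}\kappa_k^{|j-j'|}$ is at most $Cn/\sigma^2$, and is at least $cn/\sigma^2$ when $n\sigma^2\ge1$. Also
\[
|\Expect S_k|\le C\sigma^{-2},\qquad |\Expect S_1\overline S_2|\le\sum_{j,j'}\kappa_1^{\min(j,j')+|j-j'|}\le C\sigma^{-4}.
\]
So the normalized Gram matrix of $1,S_1,S_2$ has off-diagonal entries $O((n\sigma^2)^{-1/2})$. This proves (iii).
\end{proof}

\section{Proof of Theorem \ref{th:flat}(a)}\label{app:bad}

We construct the two chords described in \S\ref{sec:results}.

\begin{Lemma}\label{le:fast}
There is a chord with $u_1=\frac12\sin\alpha_1$ and $\|u_l\|\le C\sigma((3/4)^l+\sigma^2)$.
\end{Lemma}

\begin{proof}
Take $\rho=\rho'=1$, $a=b=b'=1/2$ and $a'=1/4$. The value of $u_1$ follows from \eqref{eq:bloch}. Put $\hat z_l=(1-a)z_l+a\in[-1,1]$. Then, with $\alpha=\alpha_{l+1}$,
\begin{align*}
y_{l+1}&=\tfrac12y_l\cos\alpha+\hat z_l\sin\alpha,\\
1-z_{l+1}&=(1-a)(1-z_l)+\hat z_l(1-\cos\alpha)+\tfrac12y_l\sin\alpha .
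\end{align*}
Hence $\|y_l\|\le2\sigma$ and $\|1-z_l\|\le2(3/4)^l+C\sigma^2$, and the same holds for the primed tissue. The claim follows from $\|u_{l+1}\|\le\frac12\|u_l\|+\sigma\|\hat z_l-\hat z'_l\|$.
\end{proof}

\begin{Lemma}\label{le:slow}
Let $4\le t\le\min(\tau,L)$ and $\sigma^2t\ge C_\eta$. There is a chord with
\[
\|u_l\|\le C\bigl(e^{-l/t}+1/(\sigma^2t)\bigr)
\]
such that $\sum_{l\le t}u_l^2\ge ct$ with probability at least $1-\eta$.
\end{Lemma}

\begin{proof}
Put $r=4/(3t)\le\sigma^2$ and take
\[
(\rho,a,b)=(1,3r/4,5r/4),\qquad(\rho',a',b')=(3/4,r,r).
\]
Both tissues lie in $\M_\tau$, and $a=1/t$. We have $P=B=0$ and $Q=r/4$, so
\begin{equation}\label{eq:cancel}
D_{j+1}=(1-r)D_j+\tfrac r4e^{-2i\Theta_j}\overline W_j,\qquad D_0=-\tfrac14 .
\end{equation}
From $\Expect z_{j+1}=\kappa_1((1-a)\Expect z_j+a)$ and $z_0=-1$ we get $\Expect z_j\le Ca/\sigma^2$. Since $|m_{j+1}|^2\le(1-a)^2|m_j|^2+2a(1-a)z_j+a^2$, it follows that
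\[
\|W_j\|^2\le(1-a)^{2j}+Ca/\sigma^2 .
\]
Let $G_j=(1-r)^{l-1-j}\overline W_j$ for $j<l$. As $r-a=r/4$,
\[
\sum_{j<l}\|G_j\|^2\le C(1-a)^{2l}/r+C/\sigma^2 .
\]
Also $|G_0|\le1$ and $|G_{j+1}-G_j|\le4r(1-r)^{l-2-j}$. Solving \eqref{eq:cancel} and applying Lemma~\ref{le:osc}(i) gives
\[
\|D_l\|\le C(1+\sqrt r/\sigma)(1-a)^l+Cr/\sigma^2,
\]
which is the first claim.

By \eqref{eq:cancel}, $|D_j|\le1/4$ and $|D_{j+1}-D_j|\le r/2$. Hence $|D_j-D_0|\le|D_0|/4$ on $I=[1,\lfloor1/(8r)\rfloor]$. By Lemma~\ref{le:osc}(ii) and Chebyshev's inequality, Lemma~\ref{le:persist} applies to $I$ except with probability $C/(\sigma^2t)$.
\end{proof}

{\em Proof of Theorem~\ref{th:flat}(a).}
We have $|\sin\alpha_1|\ge c_\eta\sigma$ except with probability $\eta/4$. Lemma~\ref{le:fast} and Markov's inequality then give $\lambda^{-2}\le C_\eta(1+\sigma^4L)$ except with probability $\eta/2$.

Let $t$ attain the inner minimum in $\Phi$. If $t>L$, or $\sigma^2t$ is bounded by a constant depending on $\eta$, then $\lambda^{-2}\le L\le C_\eta(t+L/(\sigma^4t^2))$. Otherwise Lemma~\ref{le:slow} applies with $\eta/4$. Except with probability $\eta/2$, its chord has $\|u\|_\infty\ge c$ and $\|u\|_2^2\le C_\eta(t+L/(\sigma^4t^2))$. \endproof

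\section{Lower bounds on $\lambda^{-2}$}

We first bound the expected energy of a chord on a block of pulses from below, whatever the state at the start of the block. We then add up the blocks and pass to all chords with a net.

\subsection{Energy on one block}
In this subsection the flip angles are independent $\mathcal N(0,\sigma^2)$ with $\sigma\le1$, and $m_0,m'_0$ are \emph{arbitrary} points of the closed unit disc. The block lengths do not depend on these points.

\begin{Lemma}[Strong pulses]\label{le:strong}
There is a constant $\gamma_0\ge1$ such that, if $s\le t$ and $\gamma=\sigma^2s\ge\gamma_0$, then for some $n\le s$,
\[
\frac1n\sum_{l=1}^n\|u_l\|^2\ge cs^2\Bigl(\frac{(bs)^2P^2}{\gamma}+\frac{(bs)^2Q^2}{\gamma^2}+\frac{B^2}{\gamma}\Bigr).
\]
\end{Lemma}

\begin{proof}
We choose $\epsilon$ small and then $\gamma_0$ large. Until the last line, constants do not depend on either. Put $n_1=\lfloor\epsilon s\rfloor$, $n_2=\lfloor\epsilon^2s\rfloor$ and $n=n_1+3n_2$.

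\emph{The size of the magnetization.} Suppose $kb\le1/2$ and $j_0\le j\le j_0+k$. By \eqref{eq:W} and Lemma~\ref{le:osc}(ii), the maximum of $\|W_j\|$ on this range is at most $2(\|W_{j_0}\|+Cb\sqrt k/\sigma)$. Therefore
\begin{equation}\label{eq:drift}
\Bigl\|W_j-W_{j_0}-a\sum_{\nu=j_0}^{j-1}e^{-i\Theta_\nu}\Bigr\|\le2kb\bigl(\|W_{j_0}\|+Cb\sqrt k/\sigma\bigr).
\end{equation}
Take $j_0=0$ and $k=n_1$. Lemma~\ref{le:osc}(iii) and $a\ge b/K$ give
\[
\mu:=\|W_{n_1}\|\ge(c-C\epsilon)\bigl(|W_0|+b\sqrt{n_1}/\sigma\bigr).
\]
So $\mu\ge cb\sqrt{n_1}/\sigma$, and $b\sqrt{n_2}/\sigma\le C\sqrt\epsilon\,\mu$. Using \eqref{eq:drift} again,
\begin{equation}\label{eq:frozen}
\|W_j-W_{n_1}\|\le C\sqrt\epsilon\,\mu\le\mu/2\qquad(n_1\le j\le n).
\end{equation}

\emph{The size of $d$.} Put
\[
\Psi=n_2|P|\mu+(|Q|\mu+|B|)\sqrt{n_2}/\sigma .
\]
Fix $j\in[n_1,n_1+n_2)$ and sum the last three terms of \eqref{eq:D} over the indices $\nu\in[j,j+n_2)$. If every $W_\nu$ is replaced by $W_j$, the sum has norm at least $c\Psi$, by Lemma~\ref{le:osc}(iii) conditionally on the first $j$ pulses. By \eqref{eq:frozen} the replacement changes the $P$ term by at most $C\sqrt\epsilon\,n_2|P|\mu$. By Lemma~\ref{le:osc}(i), applied from time $j$ to $\overline W_\nu-\overline W_j$, it changes the $Q$ term by at most
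\[
C|Q|\bigl(\sqrt{\epsilon n_2}\,\mu/\sigma+n_2b/\sigma^2\bigr)\le C\sqrt\epsilon\,|Q|\mu\sqrt{n_2}/\sigma .
\]
For small $\epsilon$ we obtain $c\Psi\le\|d_j\|+\|d_{j+n_2}\|+b\sum_{\nu=j}^{j+n_2-1}\|d_\nu\|$. Averaging over $j$ and using $bn_2\le1$,
\begin{equation}\label{eq:dlarge}
\frac1{n_2}\sum_{j=n_1}^{n_1+2n_2-1}\|d_j\|\ge c\Psi .
\end{equation}

\emph{From $d$ to $u$.} Let $r=\lceil\sigma^{-2}\rceil$ and $\varphi=\max_{n_1\le\nu\le n}\|f_\nu\|$. For large $\gamma_0$ we have $r\le n_2$, $rb\le1/4$ and
\[
r\varphi\le r\bigl(2\mu(|P|+|Q|)+|B|\bigr)\le4\Psi/(\sigma\sqrt{n_2}).
\]
For $j$ as in \eqref{eq:dlarge}, \eqref{eq:d} gives $\|d_\nu\|\le\|d_j\|+r\varphi$ when $j\le\nu\le j+r$. Hence $\|D_{j+r}-D_j\|\le\|d_j\|/4+2r\varphi$. The angle $\psi=\Theta_{j+r}-\Theta_j$ is independent of $d_j$ and $|\Expect e^{2i\psi}|\le e^{-2}$, so $\|\Imag e^{i\psi}d_j\|\ge\|d_j\|/2$. Thus
\[
\|u_{j+r}\|\ge\|d_j\|/4-2r\varphi .
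\]
For large $\gamma_0$, \eqref{eq:dlarge} now gives $\sum_{l=1}^n\|u_l\|\ge cn_2\Psi$. The Cauchy--Schwarz inequality and the lower bound on $\mu$ finish the proof.
\end{proof}

For weak pulses we use the first and third orthogonal kernels of the response, which can be computed exactly.

\begin{Lemma}[Weak pulses]\label{le:weak}
If $\gamma=\sigma^2t\le\gamma_0$, then for some $n\le Ct$,
\[
\frac1n\sum_{l=1}^n\|u_l\|^2\ge ct^2\bigl(\gamma\beta^2+\gamma^3A^2+\gamma(|B|-|A|)_+^2\bigr).
\]
\end{Lemma}

\begin{proof}
Put $s_j=\sin\alpha_j$, $q=\Expect s_j^2\asymp\sigma^2$, $\kappa=e^{-\sigma^2/2}$ and $r=\lceil t\rceil$. Let $x=\kappa(1-a)$, $w=\kappa(1-b)$ and $Z_j=(1-a)\Expect z_{j-1}+a$, with primed versions for the second tissue. The powers of $x,x',w,w'$ up to order $2r$ lie in $[c,1]$.

We have $|Z_j|\le1$ and $Z_{j+1}=xZ_j+a$. The fixed point of this recursion is at least $a/(a+\sigma^2/2)\ge c$. So $Z_j\ge c$ for $j\ge j_0=\lceil Ct\rceil$.

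Since $\Expect e^{i\alpha_j}=\kappa$, $\Expect s_je^{i\alpha_j}=iq$ and $\Expect s_j=0$, iterating \eqref{eq:bloch} gives, for $h,k\ge1$ and $\nu\ge0$,
\begin{align*}
\Expect[y_{j+\nu}s_j]&=qZ_jw^\nu,\\
\Expect[y_{j+h+k+\nu}\,s_js_{j+h}s_{j+h+k}]&=-q^3\kappa^{-2}Z_jw^{h+\nu}x^k .
\end{align*}
Fix $j\ge j_0$ and put
\[
e_{\nu,k}=\rho Z_jw^\nu x^k-\rho'Z'_jw'^\nu x'^k,\qquad V_j=e_{0,0},
\]
\[
\Sigma_1(j)=\sum_{\nu=0}^{2r-1}e_{\nu,0}^2,\qquad \Sigma_3(j)=\sum_{h=1}^r\sum_{\nu=0}^{r-1}\sum_{k=r}^{2r-1}e_{h+\nu,k}^2 .
\]
Products of the $s_j$ over distinct sets of indices are orthogonal. With $n=j_0+6r$, Bessel's inequality for each $u_l$ therefore yields
\begin{equation}\label{eq:bessel}
\sum_{l=1}^n\|u_l\|^2\ge\sum_{j=j_0}^{j_0+2r-1}\bigl(q\Sigma_1(j)+q^3\Sigma_3(j)\bigr).
\end{equation}
Now use the identities
\begin{align*}
e_{\nu+r,0}-w'^re_{\nu,0}&=\rho Z_jw^\nu(w^r-w'^r),\\
e_{\nu,0}-w'^\nu V_j&=\rho Z_j(w^\nu-w'^\nu),\\
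e_{\nu,k}-x'^ke_{\nu,0}&=\rho Z_jw^\nu(x^k-x'^k).
\end{align*}
By the mean value theorem, the first gives $\Sigma_1\ge ct^3\beta^2$. The second then gives $\Sigma_1\ge ctV_j^2$. The third gives $\Sigma_3+r^2\Sigma_1\ge ct^5A^2$. As $qr\le C$,
\begin{equation}\label{eq:onej}
q\Sigma_1(j)+q^3\Sigma_3(j)\ge c\bigl(\gamma V_j^2+\gamma t^2\beta^2+\gamma^3t^2A^2\bigr).
\end{equation}
Finally $V_{j+1}=x'V_j+\kappa AZ_j+B$, so $|V_{j+r}|+|V_j|\ge ct(|B|-|A|)_+$. Insert \eqref{eq:onej} into \eqref{eq:bessel} and pair $j$ with $j+r$.
\end{proof}

\begin{Lemma}\label{le:block}
Let $T\ge\gamma_0/\sigma^2$, $s=\min(t,T)$, $\gamma=\sigma^2s$ and $\hat g=\min(\gamma,1/\gamma)$. For some $n\le Cs$ we have $n^{-1}\sum_{l=1}^n\|u_l\|^2\ge c\,\mathcal E$, where $\mathcal E$ may be taken to be

{\rm(i)} $\min(1,\gamma)\hat g^2t^2\Delta^2$, if $t\le T$;

{\rm(ii)} $\hat g\rho^2$, if $t\le T$ and $b'\le b/4$;

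{\rm(iii)} $\hat g\rho^2$, if $t\le T$, $\rho'=0$ and $(a',b')=(a,b)$;

{\rm(iv)} $\hat gT^2B^2$, if $t>T$.
\end{Lemma}

\begin{proof}
Use Lemma~\ref{le:strong} if $\gamma\ge\gamma_0$. Otherwise $s=t$ and Lemma~\ref{le:weak} applies. In (ii) both $|\beta|$ and $|P|$ are at least $\rho b/4$. In (iii), $A=0$ and $B\ge\rho b/K$.
\end{proof}

\subsection{From blocks to all chords}

\begin{Lemma}\label{le:conc}
Let $(Y_\nu)$ be a finite sequence of nonnegative integrable variables adapted to $(\mathcal F_\nu)$, and let $Y,x>0$. Except with probability $e^{-x}+Y^{-1}\sum\Expect(Y_\nu-Y)_+$,
\[
\sum Y_\nu\ge\tfrac12\sum\Expect[Y_\nu\mid\mathcal F_{\nu-1}]-(x+1)Y .
\]
\end{Lemma}

\begin{proof}
Let $U_\nu=\min(Y_\nu/Y,1)$. Since $e^{-v}\le1-v/2$ on $[0,1]$, the variable $\exp\sum(\frac12\Expect[U_\nu\mid\mathcal F_{\nu-1}]-U_\nu)$ has mean at most one. Apply Markov's inequality to it and to $\sum\Expect[(Y_\nu-Y)_+\mid\mathcal F_{\nu-1}]$.
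\end{proof}

The next proposition covers both excitations. Suppose the pulses form $J$ consecutive stages, each of length at least $L/(2J)$. The flip angles are independent centred Gaussians whose standard deviation is constant on each stage and lies in $[\sigma_{\min},1]$, where $\sigma_{\min}\ge1/L$.

\begin{Proposition}\label{pr:master}
There are constants $C_1,C_2$ such that the following holds for $L\ge C$. Let $T\ge C_1\ell/\sigma_{\min}^2$. Assign to each $s\in[2,\min(T,\tau)]$ a stage, with standard deviation $\sigma(s)$, and put
\[
\gamma(s)=\sigma(s)^2s,\qquad g(s)=J^{-1}\min\{\gamma(s),1/\gamma(s)\}.
\]
Assume for all such $s$ that $\gamma(s)\ge1$ unless $J=1$, and that
\begin{equation}\label{eq:hyp}
Lg(s)^2\ge C_2s\ell^3 .
\end{equation}
Then, with probability at least $1-1/L$,
\[
\lambda^{-2}\ge c\Lambda,\qquad\text{where }\Lambda=\min\Bigl\{T,\ \ell^{-2}\inf_sLg(s)^2\Bigr\}.
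\]
\end{Proposition}

\begin{proof}
Given a chord, put $s=\min(t,T)$ and scale it so that
\begin{equation}\label{eq:norm}
|d_0|+2Ks\Delta=1 .
\end{equation}
This is possible unless $d_0=\Delta=0$, in which case $u=0$. We claim that for each fixed chord satisfying \eqref{eq:norm}, except with probability $L^{-50}$,
\begin{equation}\label{eq:goal}
\|u\|_\infty\le H\quad\text{and}\quad\|u\|_2^2\ge c\Lambda H^2\quad\text{for some }H\ge1/L .
\end{equation}

The claim suffices. By \eqref{eq:d} the chord is determined by $(a,b,a',b',d_0,A,\beta,B)\in[-1,1]^8$. For any flip angles the dependence is $CL^2$-Lipschitz in the maximum norms, since $m_l$ is $2l$-Lipschitz in $(a,b)$ and $|d_l|\le1+l$. The parameters satisfying \eqref{eq:norm} contain an $L^{-5}$-net of size at most $(3L^5)^8$. A union bound gives \eqref{eq:goal} on the net. Every other chord is within $CL^{-5/2}$ of a net chord in $\ell_2$, which is negligible because $H\ge1/L$ and $\Lambda\ge1$.

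We need two preparations for the claim.

\emph{Adding blocks.} Cut the stage assigned to $s$ into blocks of the length $n$ given by Lemma~\ref{le:block}. By \eqref{eq:hyp} there are at least $L/(4Jn)$ complete blocks. Let $Y_\nu$ be the sum of $u_l^2$ over the $\nu$th block. Its conditional mean is at least $cn\mathcal E$. Suppose $t\le T$, and let $H\ge1/L$ be a number with $\Prob(\|u\|_\infty>H)\le L^{-60}$. By \eqref{eq:crude}, $H=1$ is always allowed. Lemma~\ref{le:conc}, with $Y=nH^2$ and $x=60\ell$, gives except with probability $L^{-55}$
\begin{equation}\label{eq:sum}
\|u\|_2^2\ge cL\mathcal E/J-Cs\ell H^2 .
\end{equation}
If $t>T$, then \eqref{eq:sum} holds with $H=1$ on the event $\max_l|d_l|\le1$, with the same exceptional probability. To see this, replace $Y_\nu$ by $n$ whenever its block starts with $|d|>1$. The other blocks have $|u_l|\le1+n\Delta\le C$, and $\mathcal E\le1$, so Lemma~\ref{le:conc} applies with $Y=Cn$.

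\emph{Averaging of phases.} Fix $\epsilon=1/40$. Tissues with $1/b>T$ exist only if $T<\tau$. In that case \eqref{eq:hyp} gives $T\le L/(2J)$, so an interval of length at most $T$ meets at most two stages. For large $C_1$, Lemma~\ref{le:osc}(ii) shows that, except with probability $L^{-55}$,
\begin{equation}\label{eq:mix}
\Bigl|\sum_{j\in I}e^{-ik\Theta_j}\Bigr|\le\epsilon|I|\qquad(k=1,2)
\end{equation}
for all intervals $I\subset[0,L]$ with $\epsilon^3T/2\le|I|\le T$. We assume \eqref{eq:mix} whenever such a tissue occurs.

\emph{Case 1: $t\le T$ and $b'>b/4$.} Here $a'\ge b/(4K)$, so \eqref{eq:crude} and \eqref{eq:norm} give $t\Delta\ge1/(6K)$. Write $\gamma=\gamma(t)$. With $\mathcal E$ from Lemma~\ref{le:block}(i), the first term in \eqref{eq:sum} is at least $c\min(1,\gamma)Lg(t)^2$. If $\gamma\ge1$, take $H=1$. Then \eqref{eq:hyp} absorbs the second term and \eqref{eq:goal} follows.

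If $\gamma<1$, then $J=1$, and we show that $H=C\ell\sqrt\gamma$ is allowed. We have
\begin{align*}
y_l&=(1-b)y_{l-1}\cos\alpha_l+\hat z_{l-1}\sin\alpha_l,\\
u_l&=((1-b')u_{l-1}+\beta y_{l-1})\cos\alpha_l+\hat v_{l-1}\sin\alpha_l,
\end{align*}
where $\hat z_{l-1}=\Real(Em_{l-1}+a)$ and $\hat v_{l-1}=\Real(E'd_{l-1}+f_{l-1})$ lie in $[-1,1]$. Condition on all the $|\alpha_j|$, which are at most $C\sigma\sqrt\ell$ except with probability $L^{-61}$. The cosines are then fixed and the signs are independent. When the recursions are unrolled, the sine terms form martingale sums with weights at most $(1-b')^{l-j}$. By Azuma's inequality all these sums are at most $C\ell\sqrt\gamma$, except with probability $L^{-61}$. This bounds $\|y\|_\infty$. The remaining term in $u_l$ is at most $4t|\beta|\|y\|_\infty\le\|y\|_\infty$, so $H$ is allowed. Now \eqref{eq:sum} and \eqref{eq:hyp} give
\[
\|u\|_2^2\ge\gamma\bigl(cLg(t)^2-Ct\ell^3\bigr)\ge cH^2Lg(t)^2/\ell^2 .
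\]

\emph{Case 2: $t\le T$ and $b'\le b/4$.} Take $H=1$. Since $t\Delta\le3\rho+\rho'$, \eqref{eq:norm} gives $\rho+\rho'\ge c$. Put $R=\|u\|_2^2+t\ell$ and $t'=1/b'$. By Lemma~\ref{le:block}(ii) and \eqref{eq:sum},
\begin{equation}\label{eq:far}
R\ge cLg(t)\rho^2 .
\end{equation}
Suppose $t'\le T$. Apply Lemma~\ref{le:block}(iii), \eqref{eq:sum} and \eqref{eq:hyp} to the primed response alone, whose density under \eqref{eq:norm} lies in $[1/(1+2K),1]$. This gives $\|y'\|_2^2\ge cLg(t')$. Since $\rho'y'=\rho y-u$,
\[
cLg(t')\rho'^2\le2L\rho^2+2\|u\|_2^2\le CR/g(t).
\]
With \eqref{eq:far} we get $R\ge cLg(t)g(t')$. By \eqref{eq:hyp}, $Lg(t)g(t')\ge C_2t\ell^3$. So the term $t\ell$ can be absorbed, and $\|u\|_2^2\ge c\Lambda$.

Suppose instead that $t'>T$. If $\rho\ge\rho'/8$, then $\rho\ge c$, and \eqref{eq:far} and \eqref{eq:hyp} suffice. Otherwise, for $j\le\epsilon T$ we have $|W'_j+1|\le2\epsilon$, and hence $|D_j-\rho'|\le\rho+2\epsilon\rho'\le\rho'/4$. Lemma~\ref{le:persist} gives $\|u\|_2^2\ge cT$.

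\emph{Case 3: $t>T$.} Let $d_*=\max_{0\le l\le L}|d_l|$, so that $|D_{j+1}-D_j|\le d_*/T+\Delta$.

If $d_*\ge\epsilon^2T\Delta$, then $D_j$ moves by at most $2\epsilon d_*$ within $\epsilon^3T$ steps of a point where its modulus is largest. Lemma~\ref{le:persist} gives $\|u\|_2^2\ge cTd_*^2$. Also $d_*\ge c$ by \eqref{eq:norm}, so \eqref{eq:goal} holds with $H=d_*$.

If $d_*<\epsilon^2T\Delta$, sum \eqref{eq:D} over $0\le j<n_0=\lfloor\epsilon T\rfloor$. On this range $|W_j+1|\le2\epsilon$. By \eqref{eq:mix},
\[
n_0|P|\le3d_*+3\epsilon n_0\Delta,\qquad\text{so}\qquad|P|\le9\epsilon\Delta .
\]
By \eqref{eq:crude}, $|A+B|\le d_*/T\le\epsilon^2\Delta$. Since $\beta=2P-A$,
\[
\Delta\le2|A|+2|P|+|B|\le3|B|+20\epsilon\Delta,
\]
and so $|B|\ge\Delta/6$. From \eqref{eq:norm} we also have $T\Delta\ge c$ and $d_*\le1$. Lemma~\ref{le:block}(iv), \eqref{eq:sum} and \eqref{eq:hyp} now give $\|u\|_2^2\ge cLg(T)-CT\ell\ge T$. This is \eqref{eq:goal} with $H=1$.
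\end{proof}

{\em Proof of Theorem~\ref{th:flat}(b).}
Since $\lambda^{-2}\ge1$, we may assume that $\Phi\ge C\ell^6$ with $C$ large. Then $L$ is large, $\sigma^4L\ge\Phi/2$ and $\sigma\ge1/L$. Apply Proposition~\ref{pr:master} with $J=1$ and
\[
T=\max\{\Phi/(2C_2\ell^3),\ C_1\ell/\sigma^2\}.
\]
Let $2\le s\le\min(T,\tau)$. There are three possibilities.
\begin{itemize}
\item If $\sigma^2s\le1$, then $Lg(s)^2=\sigma^4Ls^2\ge s\Phi$.
\item If $\sigma^2s>1$ and $s\le\Phi/(2C_2\ell^3)$, then $Lg(s)^2\ge\Phi-s\ge\Phi/2$.
\item If $1<\sigma^2s\le C_1\ell$, then $Lg(s)^2\ge\Phi/(2\sigma^4C_1^2\ell^2)$.
\end{itemize}
In each case \eqref{eq:hyp} holds, and $\Lambda\ge c\Phi/\ell^4$. \endproof

{\em Proof of the flatness bound in Theorem~\ref{th:ladder}.}
For large $C_0$ the hypothesis makes $L$ large, and it gives $J\le2\ell$. Take $T=C_1\ell2^J$. Assign to $s\in[2,T]$ the last stage with $\sigma^2s\ge1$. Then $1\le\gamma(s)\le2C_1\ell$, so $g(s)\ge c/\ell^2$. Hence $Lg(s)^2\ge cC_02^J\ell^4\ge C_2T\ell^3$. Proposition~\ref{pr:master} gives $\lambda^{-2}\ge cT\ge2^J$. \endproof

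\section{Proofs of the sampling results}\label{app:samp}

\begin{Lemma}\label{le:modes}
Let $u$ be a chord and fix a sampling pattern. There are real images $v,v'$ of unit norm with
\[
p\|h(vu^T)\|_2^2\ge\frac p2\|u\|_\infty^2,\qquad p\|h(v'u^T)\|_2^2\le2\sum_{l>p/4}u_l^2 .
\]
\end{Lemma}

\begin{proof}
For the normalized cosine image $v_k$ of frequency $k$,
\[
\|h(v_ku^T)\|_2^2=\tfrac12\sum_lu_l^2\bigl(1_{\Omega_l}(k)+1_{\Omega_l}(-k)\bigr).
\]
For the first claim take $k\in\Omega_l$, where $|u_l|$ is largest. For the second, average over those $k$ for which neither $k$ nor $-k$ is sampled at any time $l\le p/4$. There are at least $N/2$ of them.
\end{proof}

{\em Proof of Proposition~\ref{pr:samp}.}
Part (a) follows from the first inequality of Lemma~\ref{le:modes}.

For (b), we first cover the set $U$ of chords of unit norm. Each $u_l$ is a polynomial of degree at most $L+1$ in $(\rho,a,b,\rho',a',b')$. A family of $n$ real polynomials of degree at most $q$ in six variables takes at most $(Cnq)^6$ sign patterns in $\{-,0,+\}^n$ \cite{PR}. Apply this to the polynomials $u_l$ and $\nu^2\|u\|_2^2-16L^2u_l^2$, for $l\le L$ and $\nu\le4L$. Unit chords with the same pattern differ by at most $1/(4L)$ in each entry. So $U$ contains a $1/(4L)$-net in $\ell_\infty$ of size $L^C$.

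Partition the voxels into groups of $p$ aliases, spaced $\sqrt N/p$ apart in the $y$ direction, as in \cite{DPVW}. With $\omega=e^{-2\pi i/p}$, Parseval's identity gives
\[
p\|h(X)\|_2^2=\sum_{\text{groups}}\ \sum_l\Bigl|\sum_{k=0}^{p-1}X_{k,l}\,\omega^{k\zeta_l}\Bigr|^2,
\]
where $k$ indexes the voxels of a group. The RIP constant is therefore at most $\delta_*=\sup_{z\in\mathcal Z}|\,\|z\|_2^2-1|$, where $\mathcal Z$ consists of the vectors
\[
z_l=\sum_k\theta_ku^{(k)}_l\omega^{k\zeta_l},\qquad u^{(k)}\in U,\quad\theta\in\R^p,\quad\|\theta\|_2=1 .
\]
For fixed $\theta$ and $u^{(k)}$ the $z_l$ are independent and $\Expect\|z\|_2^2=1$. Symmetrization with independent signs $\varepsilon_l$ gives $\Expect\delta_*\le2\Expect\sup_z|\sum_l\varepsilon_l|z_l|^2|$.

Fix $\zeta$ and put $\varrho=\sqrt p\,\lambda$. The hypothesis implies $p\le L$. Since $\|\theta\|_1\le\sqrt p$ and $\lambda\ge L^{-1/2}$, the set $\mathcal Z$ lies within $\ell_\infty$ distance $\varrho/(4\sqrt L)$ of the absolutely convex hull of $L^C$ vectors with entries bounded by $\varrho$. By Hoeffding's inequality, a point of that hull is within $\epsilon/4$ of an average of $C(\varrho/\epsilon)^2\ell$ of these vectors and their negatives (Maurey's method). Hence the covering numbers satisfy
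\[
\log\mathcal N(\mathcal Z,\ell_\infty,\epsilon)\le C(\varrho/\epsilon)^2\ell^2\qquad(\varrho/\sqrt L\le\epsilon\le\varrho).
\]
Let $R=\sup_z\|z\|_2\le\sqrt{1+\delta_*}$. The increments of $\sum_l\varepsilon_l|z_l|^2$ are subgaussian with parameter $2R\|z-z'\|_\infty$, and are always at most $2R\sqrt L\|z-z'\|_\infty$. Also $\|z\|_\infty\le\varrho$ on $\mathcal Z$. Dudley's entropy bound, started at $0$ and stopped at scale $\varrho/\sqrt L$, gives
\[
\Expect_\varepsilon\sup_z\Bigl|\sum_l\varepsilon_l|z_l|^2\Bigr|\le CR\Bigl(\varrho+\int_{\varrho/\sqrt L}^\varrho\frac{\varrho\ell}\epsilon\,d\epsilon\Bigr)\le CR\varrho\ell^2 .
\]
So $\Expect\delta_*\le C\varrho\ell^2(1+\Expect\delta_*)^{1/2}$. Under the hypothesis this gives $\Expect\delta_*\le\delta\eta$, and Markov's inequality finishes the proof. \endproof

{\em Proof of Theorems~\ref{th:length} and \ref{th:ladder}.}
Let $L\le\theta L_*$ with $\theta$ small. If $L\le2\theta p\sigma^{-4}$, then $\Phi\le1+2\theta p$. Otherwise $L\le2\theta p\sigma^4\min(p,\tau)^2$, and the choice $t=\min(\tau,\theta^{1/3}p)$ gives $\Phi\le3\theta^{1/3}p$. For small $\theta$ and large $p$, Theorem~\ref{th:flat}(a) gives $\lambda^{-2}<p/4$. Proposition~\ref{pr:samp}(a) then proves Theorem~\ref{th:length}(a).

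For any $\Lambda\ge1$ we have $\Phi\ge\Lambda$ as soon as $L\ge\Lambda(\sigma^{-4}+\sigma^4\min(\Lambda,\tau)^2)$. Take $\Lambda=C_{\delta,\eta}p\ell^{10}$. Theorem~\ref{th:flat}(b) and Proposition~\ref{pr:samp}(b) then give Theorem~\ref{th:length}(b).

For the ladder, the maximal $J$ satisfies $2^J\ge L/(2C_0\ell^8)$. The flatness bound and Proposition~\ref{pr:samp}(b) complete the proof of Theorem~\ref{th:ladder}. \endproof

{\em Proof of Proposition~\ref{pr:lower}.}
By Lemma~\ref{le:modes} it is enough to find a nonzero chord with at most a fraction $\epsilon/2$ of its energy at times $l>p/4$. This is trivial if $L\le p/4$, so assume that
\[
p/4<L\le\theta\bigl(\sigma^{-4}+\sigma^4\min(p,\tau)^3\bigr)
\]
with $\theta$ small. If $L\le2\theta\sigma^{-4}$, then by Markov's inequality the fraction for the chord of Lemma~\ref{le:fast} is at most $C_\eta((3/4)^{p/2}+\theta)$, with probability at least $1-\eta$.

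Otherwise take $t=\min(\tau,\theta^{1/4}p)$. Then $t\le L\le2\theta^{1/4}\sigma^4t^3$, so $\sigma^2t$ is large and Lemma~\ref{le:slow} applies. With probability at least $1-\eta$ the fraction for its chord is at most
\[
C_\eta\bigl(e^{-p/(2t)}+L/(\sigma^4t^3)\bigr)\le C_\eta\theta^{1/4}.
\]
Both bounds are below $\epsilon/2$ for small $\theta$ and large $p$. \endproof

\end{document}
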